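\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Jbf}{\mathbf{J}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Tbf}{\mathbf{T}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\Ybf}{\mathbf{Y}}
\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\tw}{\tau_{\Wbf}}
\newcommand{\tv}{\tau_{\Vbf}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
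\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Finite-Time Rates for Distributed Two-Time-Scale\\ Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed two-time-scale stochastic approximation, $N$ agents solve two coupled equations by averaging a fast iterate over one graph and a slow iterate over another. Doan and Romberg bounded the mean square error by $\Ocal(k^{-2/3})$ for linear equations with a common matrix and independent noise. We determine the exact order of this error. With step sizes of orders $k^{-a}$ and $k^{-1}$, the worst-case mean square error of the slow iterate is $\Theta\big(1/(Nk)+\tw^2/k^{2a}+\tv^2/k^2\big)$, where $\tw$ and $\tv$ are the mixing times of the fast and slow graphs. The upper bound allows nonlinear maps that differ between agents, Markovian noise and time-varying graphs, and it needs no projection. For $1/2<a<1$ the leading constant is the centralized one. In the model of Doan and Romberg the middle term disappears, and the slow iterate attains the rate $1/(Nk)$ even if the fast graph has no edges.
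\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves two coupled equations from noisy evaluations by running two recursions, one with much smaller step sizes than the other \cite{Borkar}. It underlies gradient temporal difference ({\sf GTD}) learning \cite{Sutton} and many methods for saddle-point and bilevel problems.

Doan and Romberg \cite{DR} introduced a version for $N$ agents in which the two iterates are averaged over two different graphs. For linear equations with a common matrix and independent additive noise, they proved that a weighted mean square error is $\Ocal(k^{-2/3})$. Their bound shows no speedup in $N$. It sees the graphs only through the larger second singular value $\sigma$, and its constant is exponential in $(1-\sigma)^{-1/2}$. They remark that agent-dependent matrices would require a projection, and they leave nonlinear maps and Markovian noise open.

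Much more is known for a single agent. The asymptotic covariance of the slow iterate was found in \cite{KT,MP}. For linear maps and Markovian noise, the finite-time rate $1/k$ is proved in \cite{Kaledin}, and with the exact leading constant in \cite{Haque}. For nonlinear maps and martingale noise, this rate holds under local linearity \cite{Han}, or when both step sizes are of order $1/k$ \cite{Chandak}. The bias due to curvature is characterized in \cite{SA}. These results apply to the network average when all agents have the same linear map. Otherwise that average does not follow a closed recursion.

On networks, the sharp results concern one time scale. There the asymptotic covariance is the centralized one \cite{BFH}, and distributed stochastic gradient descent reaches the rate $1/(Nk)$ after $\Theta(N/(1-\sigma)^2)$ iterations \cite{POP}. Markovian noise is treated in \cite{Wai,ZDR}, and with a central server in \cite{ZMH}. Finite-time bounds for coupled recursions exist for other algorithms, such as mini-batch off-policy temporal difference learning \cite{CZC} and bilevel methods with linear speedup \cite{YZW,Kong}. For the recursion of \cite{DR}, we know of no earlier bound that is sharp in $N$ and in both graphs.

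\textbf{Main Contribution}.
We bound the error of this recursion for heterogeneous nonlinear maps under Markovian noise, without projection and with the exact leading constant (Theorem~\ref{thm:upper}). We then show that every term of the bound, other than the one for the initial condition, is attained (Theorem~\ref{thm:lower}). The two graphs turn out to have different roles. The slow graph contributes to the slow error directly. The fast graph contributes only through heterogeneity or curvature, but it can then dominate. With the step-size exponents of \cite{DR}, linear speedup begins after $\Theta(N^3\tw^6+N\tv^2)$ iterations in the worst case. Finally, in the model of \cite{DR} we remove the exponential constant, and we bound the slow error without assuming that the fast graph is connected (Theorem~\ref{thm:common}).

\section{Distributed two-time-scale stochastic approximation}
Write $z=(x,y)\in\Rset^d\times\Rset^d$. Node $i$ has a map $F^i=(f^i,g^i):\Rset^{2d}\to\Rset^{2d}$, and the nodes seek the root $z^*=(x^*,y^*)$ of $F=(f,g)=\frac1N\sum_iF^i$. At time $k$, node $i$ evaluates a random version $F^i_k=(f^i_k,g^i_k)$ of its map and sets
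\begin{align}
x^i_{k+1}=\sum_{j=1}^N[\Wbf_k]_{ij}x^j_k-\alpha_kf^i_k(z^i_k),\qquad
y^i_{k+1}=\sum_{j=1}^N[\Vbf_k]_{ij}y^j_k-\beta_kg^i_k(z^i_k).\label{alg}
\end{align}
The step sizes and their ratio are
\begin{align*}
\alpha_k=\frac{\alpha_1}{k^a},\qquad \beta_k=\frac{\beta_1}{k},\qquad \gamma_k=\frac{\beta_k}{\alpha_k},\qquad 0<a\le1 .
\end{align*}
The recursion starts from deterministic points at any index $k\ge1$. A later starting index amounts to the usual offset in the step sizes. Up to a shift of the index by one, the recursion of \cite{DR} is the case of fixed graphs, $a=2/3$, and
\begin{align}
F^i_k(z)=\Abf z-b^i+(\xi^i_k,\psi^i_k),\label{common}
\end{align}
where the noise vectors $(\xi^i_k,\psi^i_k)$ are independent, centered and bounded.

\subsection{Motivating applications}
Suppose that each agent runs {\sf GTD} along its own trajectory in its own environment. The maps $F^i$ are then affine with different matrices, and the noise is Markovian and multiplies the iterate. An agent that visits only part of the state space may have a singular matrix, so stability should be required only of the average. Nonlinear maps arise in distributed gradient descent--ascent. Time-varying graphs describe, for example, agents that average the two iterates at two different periods.

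\subsection{Assumptions and notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[z]_1,[z]_2$ for the two halves of $z\in\Rset^{2d}$. For a map $\Phi$, let $\|\Phi\|_{\Lip}$ be the sum of $\|\Phi(z^*)\|$ and its Lipschitz constant. Fix $L\ge1$.

\begin{assump}\label{a:stable}
There are norms $|\cdot|_f,|\cdot|_s$ on $\Rset^d$, constants $\mu_f,\mu_s,\eta_0>0$, and an $L$-Lipschitz map $H$ with $H(y^*)=x^*$, such that for all $x,y$ and $\eta\in[0,\eta_0]$,
\begin{align*}
|x-H(y)-\eta f(x,y)|_f&\le(1-\mu_f\eta)\,|x-H(y)|_f,\\
|y-y^*-\eta g(H(y),y)|_s&\le(1-\mu_s\eta)\,|y-y^*|_s .
\end{align*}
\end{assump}

\begin{assump}\label{a:smooth}
We have $\|F^i\|_{\Lip}\le L$. There are matrices $\Abf^i$, with average $\Abf$, and numbers $\kappa,h\in[0,L]$ such that for all $i$ and $z$,
\begin{align*}
\|F^i(z)-F^i(z^*)-\Abf^i(z-z^*)\|\le\kappa\|z-z^*\|^2,\qquad
\frac1N\sum_{i=1}^N\left\|\begin{bmatrix}\Abf^i_{11}-\Abf_{11}\\ \Abf^i_{21}-\Abf_{21}\end{bmatrix}\right\|^2\le h^2 .
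\end{align*}
\end{assump}

Let $\Jbf=\mathbf 1\mathbf 1^T/N$, $\Wbf_{k,t}=\Wbf_{k-1}\cdots\Wbf_t$ and $\Wbf_{k,k}=\Ibf$. Define $\Vbf_{k,t}$ in the same way.

\begin{assump}\label{a:graph}
The matrices $\Wbf_k,\Vbf_k$ are deterministic and doubly stochastic. There are $\tw,\tv\ge1$ such that for all $k\ge t$,
\begin{align*}
\|\Wbf_{k,t}-\Jbf\|\le2(1-1/\tw)^{k-t},\qquad \|\Vbf_{k,t}-\Jbf\|\le2(1-1/\tv)^{k-t}.
\end{align*}
\end{assump}

\begin{assump}\label{a:noise}
There are mutually independent filtrations $(\Fcal^i_k)_k$, $i=1,\dots,N$, such that $\Xi^i_k=F^i_k-F^i$ is $\Fcal^i_{k+1}$-measurable. Let $\Xi^i_{t|k}(z)=\Eset[\Xi^i_t(z)\,|\,\Fcal^i_k]$. For some constants $m_j$, almost surely,
\begin{align*}
\|\Xi^i_k\|_{\Lip}\le L,\qquad \|\Xi^i_{k+j|k}\|_{\Lip}\le m_j\quad(j\ge0),\qquad m:=\sum_{j\ge0}m_j\le L .
\end{align*}
\end{assump}

Thus $\kappa$ measures curvature, $h$ heterogeneity, and $m$ the memory of the noise. All three vanish in the model \eqref{common}.

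Assumption~\ref{a:stable} concerns only the average map, and it covers the usual contraction and strong monotonicity conditions. Put
\begin{align*}
\Gbf=\Abf_{21}\Abf_{11}^{-1},\qquad \Delta=\Abf_{22}-\Gbf\Abf_{12},\qquad \Tbf=[-\Gbf\;\;\Ibf],\qquad\text{so that}\quad \Tbf\Abf=[0\;\;\Delta].
\end{align*}
If $F$ is affine and the eigenvalues of $\Abf_{11}$ and $\Delta$ have positive real parts, Lyapunov's theorem supplies the two norms. One may then take any $\mu_s$ below the smallest real part of an eigenvalue of $\Delta$.

For a fixed graph with second singular value $\sigma_{\Wbf}$ we take $\tw=1/(1-\sigma_{\Wbf})$, and likewise for $\Vbf$. Exact averaging once every $P$ steps gives $\tw=2P$. Joint mixing conditions of this type are standard \cite{Koloskova}.

Assumption~\ref{a:noise} holds with $m=0$ for martingale noise. It also holds, for large enough $L$, if $F^i_k(z)=\mathsf F^i(z,O^i_{k+1})$, where the $O^i$ are independent uniformly ergodic Markov chains, $F^i$ is the stationary mean, and $\|\mathsf F^i(\cdot,o)\|_{\Lip}$ is bounded.

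To identify the leading constant we use one more condition. Let $\chi^i_k=\sum_{t\ge k}(\Xi^i_{t|k+1}-\Xi^i_{t|k})(z^*)$. The condition is that, for some matrix $\Gamma$,
\begin{align}
\Big\|\frac1N\sum_{i=1}^N\Cov(\chi^i_k)-\Gamma\Big\|\le\frac Lk\qquad\text{for all }k.\label{cov}
\end{align}
It holds in \eqref{common} when the noise has a common covariance. It holds in the Markov example for large enough $L$, because $\chi^i_k$ is then a fixed bounded function of $(O^i_k,O^i_{k+1})$.

Finally, $\Zbf=(\Xbf,\Ybf)$ denotes the collection $(z^1,\dots,z^N)$, $\bar z$ its average, and $\Zbf-z$ the collection $(z^i-z)_i$. We set $\hat\Zbf=\Zbf-\bar z$ and
\begin{align*}
\|\Zbf\|_N^2=\frac1N\sum_{i=1}^N\|z^i\|^2,\qquad \|\Zbf\|_{L^p}=\big(\Eset\|\Zbf\|_N^p\big)^{1/p}.
\end{align*}
For a single random vector, $\|\cdot\|_{L^p}$ has its usual meaning. Thus $\|\Ybf_k-y^*\|_{L^2}^2$ is the mean square error of the slow iterate, averaged over the nodes.

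\section{Finite-time bounds of distributed two-time-scale {\sf SA}}
We assume $\mu_s\beta_1>1/2$ and fix $\lambda\in(1/2,\mu_s\beta_1)$. This threshold is needed for the rate $1/k$ already in a scalar linear recursion. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,L,\mu_f,\mu_s,\eta_0,\beta_1,\lambda$ and the two norms. In particular, they do not depend on $N$, the graphs, $\alpha_1$, $a$, or the initial points.

Let $K$ be any index not smaller than the starting index, and define
\begin{gather*}
\epsilon=\max\{\alpha_K\tw,\ \beta_K\tv,\ \gamma_K\},\qquad R=1+\|\Zbf_K-z^*\|_{L^4},\qquad \iota_k=(K/k)^\lambda,\\
\delta_k=\sqrt{\frac{\alpha_k}{N}}+\alpha_k\tw+\beta_k\tv,\\
B_k=\beta_k\tv+h\,\alpha_k\tw+m\,\alpha_k+\kappa\Big(\frac{\alpha_k}{N}+\alpha_k^2\tw^2\Big),\qquad E_k=B_k+R^2\iota_k .
\end{gather*}
Each iterate is a bounded random variable, so $R$ is finite.

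\begin{thm}\label{thm:upper}
Let Assumptions~\ref{a:stable}--\ref{a:noise} hold. There are $c$ and $C$ such that, if $\epsilon\le c$, then for all $k\ge K$,
\begin{align}
\|\Zbf_k-z^*\|_{L^4}&\le C(\delta_k+R\iota_k),\label{joint}\\
\|\Ybf_k-y^*\|_{L^2}&\le C\Big(\frac1{\sqrt{Nk}}+E_k\Big).\label{slow}
\end{align}
If \eqref{cov} also holds, then
\begin{align}
\bigg|\,\|\Ybf_k-y^*\|_{L^2}-\sqrt{\frac{\tr\Sigma}{Nk}}\,\bigg|\le C\Big(\frac{\sqrt{\gamma_k}+\delta_k}{\sqrt{Nk}}+E_k\Big),\label{exact}
\end{align}
where $\Sigma$ is the solution of
\begin{align}
\beta_1(\Delta\Sigma+\Sigma\Delta^T)-\Sigma=\beta_1^2\,\Tbf\Gamma\Tbf^T.\label{lyap}
\end{align}
\end{thm}

For $a<1$, every large $K$ satisfies $\epsilon\le c$. Hence, under \eqref{cov} and for $1/2<a<1$, we have $Nk\,\|\Ybf_k-y^*\|_{L^2}^2\to\tr\Sigma$ from any starting index. Here $\Sigma/N$ is the asymptotic covariance of the centralized method that averages all $N$ observations \cite{KT}.

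The next theorem shows that no term of $\delta_k$ or $B_k$ can be improved. Call a symmetric doubly stochastic matrix \emph{regular} if its second singular value lies in $[1/2,1)$ and is an eigenvalue with an eigenvector $\ubf$ such that $\max_i|\ubf_i|\le1$ and $\|\ubf\|_N\ge1/2$. The lazy walk on a cycle with $N\ge4$ nodes is regular. So is $\sigma\Ibf+(1-\sigma)\Jbf$, for every $N\ge2$ and $\sigma\in[1/2,1)$.

\begin{thm}\label{thm:lower}
Let $\Wbf,\Vbf$ be fixed regular matrices, let $h,\kappa,m\in[0,1]$, and suppose that $\beta_1>1/2$ and $\epsilon\le1$. There is a problem satisfying Assumptions~\ref{a:stable}--\ref{a:noise}, with $d=6$, Euclidean norms, $\mu_f=\mu_s=\eta_0=1$ and an absolute constant $L$, for which \eqref{alg} started from $z^*$ at index $K$ satisfies
\begin{align*}
\|\Zbf_k-z^*\|_{L^2}\ge c\,\delta_k,\qquad \|\Ybf_k-y^*\|_{L^2}\ge c\Big(\frac1{\sqrt{Nk}}+B_k\Big)\qquad(k\ge4K).
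\end{align*}
Here $c$ is an absolute constant.
\end{thm}

To combine the two theorems, fix $a,\alpha_1,\beta_1$ with $\mu_s\beta_1>1$, and with $\beta_1/\alpha_1$ small enough if $a=1$. Start within bounded distance of $z^*$, at the first index $K$ allowed by Theorem~\ref{thm:upper}. Then $K=\Ocal(\tw^{1/a}+\tv)$. Since $\alpha_k\tw\le1$, the choice $\lambda=1$ gives $E_k=\Ocal(\alpha_k\tw+\beta_k\tv)$. Theorem~\ref{thm:lower} with $h=1$ gives the matching lower bound. So for $N,\tw,\tv\ge2$ and $k\ge4K$, in the worst case,
\begin{align*}
\frac1N\sum_{i=1}^N\Eset\|y^i_k-y^*\|^2=\Theta\Big(\frac1{Nk}+\frac{\tw^2}{k^{2a}}+\frac{\tv^2}{k^2}\Big).
\end{align*}
For $a>1/2$, the first term dominates once $k$ is of order $(N\tw^2)^{1/(2a-1)}+N\tv^2$. This is $N^3\tw^6+N\tv^2$ for $a=2/3$, and $N(\tw^2+\tv^2)$ for $a=1$.

If the recursion starts long before $K$, then $R$ may depend on the graphs. In the model of \cite{DR} we control this initial phase as well.

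\begin{thm}\label{thm:common}
Consider the model \eqref{common} under Assumptions~\ref{a:stable}, \ref{a:smooth} and \ref{a:noise}, with $a<1$, started at index $1$ with $\|\Zbf_1-z^*\|_N\le L$. Let $\Wbf,\Vbf$ be fixed doubly stochastic matrices with $\sigma_{\Vbf}<1$ and $\min_i\Wbf_{ii}\ge w_0>0$. We allow $\tw=\infty$. Then $\|\Zbf_k-z^*\|_{L^2}\le Ck^C$ for all $k$, and for $k\ge C\tv\ln(2\tv)$,
\begin{align*}
\|\Ybf_k-y^*\|_{L^2}^2&\le C\Big(\frac1{Nk}+\frac{\tv^2}{k^2}+\frac1{k^{2\lambda}}\Big),\\
\|\Xbf_k-x^*\|_{L^2}^2&\le C\Big(\frac{\alpha_k}N+\min\{1,\alpha_k^2\tw^2\}+\frac1{k^{2\lambda}}\Big).
\end{align*}
Here $C$ may also depend on $\alpha_1$, $a$ and $w_0$.
\end{thm}

The quantity bounded by $\Ocal(k^{-2/3})$ in \cite{DR} is $\|\Ybf_k-y^*\|_{L^2}^2+\gamma_k\|\Xbf_k-x^*\|_{L^2}^2$. For $a=2/3$ and $\mu_s\beta_1>1$, Theorem~\ref{thm:common} bounds it by
\begin{align*}
C\Big(\frac1{Nk}+\frac{\tw^2}{k^{5/3}}+\frac{\tv^2}{k^2}\Big).
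\end{align*}
Remark~\ref{rem:turing} shows that the waiting time $\tv\ln\tv$ is necessary.

\section{Convergence analysis}
We prove Theorem~\ref{thm:upper} in three steps. The first replaces the noise by a martingale, using a martingale--coboundary decomposition \cite{Gordin,BMP}; see \cite{Wai} for its use on networks. We evaluate the corrector along the future consensus dynamics, which keeps $\tw$ out of the term $m\alpha_k$. The second step proves \eqref{joint} by combining the averaged-noise device of \cite{Chandak} with a small-gain argument, as in \cite{NOS}. The third step linearizes, using fourth moments as in \cite{Han}, and eliminates the fast variable through its own recursion, as in \cite{MP,SA}.

Translate so that $z^*=0$, and write $e_k=\|\Zbf_k\|_{L^4}$. Linearizing Assumption~\ref{a:stable} at $0$ gives, in the induced norms,
\begin{align}
|\Ibf-\eta\Abf_{11}|_f\le1-\mu_f\eta,\qquad |\Ibf-\eta\Delta|_s\le1-\mu_s\eta\qquad(0\le\eta\le\eta_0).\label{contract}
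\end{align}
The first inequality comes from $y=0$, $x\to0$, and it implies $\|\Abf_{11}^{-1}\|\le C$. For the second, $f(H(y),y)=0$ gives $g(H(y),y)=\Tbf F(H(y),y)=\Delta y+\Ocal(\|y\|^2)$.

For $k\ge K$ we have $\beta_k\le\epsilon\alpha_k$, $\alpha_k\le\epsilon/\tw$ and $\beta_k\le\epsilon/\tv$. We take $\epsilon\le1$ so small that $\alpha_k\le\eta_0$ and that each of
\[
\mu_s\beta_k,\qquad \mu_s\alpha_k,\qquad \mu_f\alpha_k,\qquad 1/\tw,\qquad 1/\tv
\]
lies in $[\mu_s\beta_k,1]$. The constants $C$ below are uniform over such $\epsilon$.

We use Burkholder's inequality \cite{Burkholder}, followed by Minkowski's. For martingale differences $\xi_j$ in $\Rset^d$ or $\Rset^{2d}$ and $p\in\{2,4\}$, they give
\begin{align}
\Big\|\sum_j\xi_j\Big\|_{L^p}\le C\Big\|\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}\Big\|_{L^p}\le C\Big(\sum_j\|\xi_j\|_{L^p}^2\Big)^{1/2}.\label{burk}
\end{align}
A \emph{power sum} is a finite sum $\rho_k=\sum_jc_j(K/k)^{\theta_j}$ with $c_j,\theta_j\ge0$. Power sums are nonincreasing and are closed under addition and multiplication. The sequences $\delta_k$, $\iota_k$ and $E_k$ are power sums.

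\begin{lemma}\label{lem:compare}
Let $\rho$ be a power sum and let $\mu_s\beta_k\le\ell_k\le1$. In each part, the hypothesis is for $K\le k<n$ and the conclusion is for $K\le k\le n$.
\begin{enumerate}
\item[(a)] If $r\in\{1,2\}$, $\nu_k\ge0$ and $\nu_{k+1}^r\le(1-\ell_k)^r\nu_k^r+\ell_k\rho_k^r$, then
\begin{align}
\nu_k\le C\big(\rho_k+(\nu_K+\rho_K)\iota_k\big).\label{compare}
\end{align}
\item[(b)] Let $S_{k+1}=\Phi_kS_k+\ell_k(\xi_k+\omega_k)$. Suppose that the $\xi_k$ are martingale differences and that the $\Phi_k$ are deterministic matrices with $|\Phi_k|\le1-\ell_k$, in a fixed one of the two norms. If $p\in\{2,4\}$ and $\sqrt{\ell_k}\|\xi_k\|_{L^p}+\|\omega_k\|_{L^p}\le\rho_k$, then \eqref{compare} holds for $\nu_k=\|S_k\|_{L^p}$.
\item[(c)] If $\alpha_k\tw(1+e_k)\le\rho_k$, then $\|\hat\Xbf_k\|_{L^4}\le C(\rho_k+(R+\rho_K)\iota_k)$. The same bound holds for $\hat\Ybf_k$ if $\beta_k\tv(1+e_k)\le\rho_k$.
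\end{enumerate}
\end{lemma}

\begin{proof}
(a) Obtain $\tilde\rho$ from $\rho$ by replacing each $\theta_j$ with $\min\{\theta_j,\lambda\}$. Then $\rho_k\le\tilde\rho_k\le\rho_k+\rho_K\iota_k$, and $k^\lambda\tilde\rho_k$ is nondecreasing. With $\vartheta=1-\lambda/(\mu_s\beta_1)$,
\[
(1+1/k)^\lambda(1-\ell_k)\le e^{\lambda/k-\ell_k}\le e^{-\vartheta\ell_k}\le1-\vartheta\ell_k/2 .
\]
So $w_k=(k^\lambda\nu_k)^r$ satisfies $w_{k+1}\le(1-\vartheta\ell_k/2)w_k+2^{r\lambda}\ell_k(k^\lambda\tilde\rho_k)^r$. By induction, $w_k\le\max\{w_K,\,2^{1+r\lambda}\vartheta^{-1}(k^\lambda\tilde\rho_k)^r\}$, which gives \eqref{compare}.

(b) Unroll the recursion. By the triangle inequality and equivalence of norms, $S_K$ and the $\omega_t$ contribute at most $C$ times the solution of the recursion in (a), taken with equality and $r=1$. By \eqref{burk}, the $\xi_t$ contribute at most $C$ times the solution with $r=2$ started from zero.

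(c) Let $\mathbf f_t=(f^i_t(z^i_t))_i$, so that $\|\mathbf f_t\|_{L^4}\le2L(1+e_t)$. Double stochasticity gives
\[
\hat\Xbf_k=(\Wbf_{k,K}-\Jbf)\Xbf_K-\sum_{t=K}^{k-1}\alpha_t(\Wbf_{k,t+1}-\Jbf)\mathbf f_t .
\]
Hence $\|\hat\Xbf_k\|_{L^4}\le4L\nu_k$, where $\nu_K=R$ and $\nu_{k+1}=(1-1/\tw)\nu_k+\rho_k/\tw$. Now apply (a). The proof for $\hat\Ybf_k$ is the same.
\end{proof}

Let $\Fcal_k=\bigvee_i\Fcal^i_k$, $\bar F_k=\frac1N\sum_iF^i(z^i_k)$ and $M^\circ_k=\frac1N\sum_i\chi^i_k$.

\begin{lemma}\label{lem:noise}
There are random vectors $z'_k=(x'_k,y'_k)$, $M_k$ and $r_k$ such that, for $k\ge K$,
\begin{align}
x'_{k+1}=x'_k-\alpha_k[\bar F_k+M_k+r_k]_1,\qquad y'_{k+1}=y'_k-\beta_k[\bar F_k+M_k+r_k]_2 .\label{prime}
\end{align}
Both $M_k$ and $M^\circ_k$ are $\Fcal_{k+1}$-measurable with zero mean given $\Fcal_k$, and
\begin{gather}
\|z'_k-\bar z_k\|_{L^4}+\|r_k\|_{L^4}\le Cm\alpha_k(1+e_k),\label{rem}\\
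\|M^\circ_k\|_{L^4}\le C/\sqrt N,\qquad \|M_k-M^\circ_k\|_{L^4}\le Ce_k/\sqrt N .\label{mart}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Pi_{t,k}\Zbf=(\Wbf_{t,k}\Xbf,\Vbf_{t,k}\Ybf)$. This linear map does not increase $\|\cdot\|_N$. Define
\begin{align*}
\Ucal_k(\Zbf)=\frac1N\sum_{i=1}^N\sum_{t\ge k}\Xi^i_{t|k}\big((\Pi_{t,k}\Zbf)^i\big),\qquad
M^i_k(\Zbf)=\sum_{t\ge k}\big(\Xi^i_{t|k+1}-\Xi^i_{t|k}\big)\big((\Pi_{t,k}\Zbf)^i\big).
\end{align*}
By Assumption~\ref{a:noise}, both series converge absolutely. Moreover $\|\Ucal_k(0)\|\le m$, and $\Ucal_k$ is $m$-Lipschitz for $\|\cdot\|_N$. Since $L+2m\le3L$, we also have
\[
\|M^i_k(0)\|\le3L,\qquad \big\|\big(M^i_k(\Zbf)-M^i_k(0)\big)_i\big\|_N\le3L\|\Zbf\|_N .
\]
Note that $M^i_k(0)=\chi^i_k$, and put $M_k=\frac1N\sum_iM^i_k(\Zbf_k)$. Given $\Fcal_k$, the collection $\Zbf_k$ is fixed and the random maps $M^1_k,\dots,M^N_k$ are independent and centered. The first inequality of \eqref{burk}, applied to the sum over $i$, now gives \eqref{mart}.

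Set $U_k=\Ucal_k(\Zbf_k)$. Since $\Xi^i_{k|k+1}=\Xi^i_k$ and $\Pi_{t,k}=\Pi_{t,k+1}\Pi_{k+1,k}$ for $t>k$,
\begin{align*}
\frac1N\sum_i\Xi^i_k(z^i_k)=M_k+U_k-U_{k+1}+r^0_k,\qquad
r^0_k=\Ucal_{k+1}(\Zbf_{k+1})-\Ucal_{k+1}(\Pi_{k+1,k}\Zbf_k).
\end{align*}
By \eqref{alg}, $\|\Zbf_{k+1}-\Pi_{k+1,k}\Zbf_k\|_N\le2L\alpha_k(1+\|\Zbf_k\|_N)$. Therefore
\[
\|r^0_k\|\le Cm\alpha_k(1+\|\Zbf_k\|_N),\qquad \|U_k\|+\|U_{k+1}\|\le Cm(1+\|\Zbf_k\|_N).
\]
Let $x'_k=\bar x_k-\alpha_k[U_k]_1$ and $y'_k=\bar y_k-\beta_k[U_k]_2$. Averaging \eqref{alg} over the nodes gives \eqref{prime} with
\[
r_k=r^0_k-\Big(\big(1-\tfrac{\alpha_{k+1}}{\alpha_k}\big)[U_{k+1}]_1,\ \big(1-\tfrac{\beta_{k+1}}{\beta_k}\big)[U_{k+1}]_2\Big).
\]
Both scalar factors lie in $[0,1/k]$, and $1/k\le\alpha_k/\beta_1$. This proves \eqref{rem}.
\end{proof}

The next lemma gives stability without projection.

\begin{lemma}\label{lem:coarse}
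If $\epsilon\le c$, then \eqref{joint} holds, and for all $k\ge K$,
\begin{align}
\|\hat\Xbf_k\|_{L^4}\le C(\alpha_k\tw+R\iota_k),\qquad \|\hat\Ybf_k\|_{L^4}\le C(\beta_k\tv+R\iota_k).\label{consensus}
\end{align}
\end{lemma}

\begin{proof}
Fix $n>K$ and put
\[
\rho_k=\delta_k+R\iota_k,\qquad \Lambda=\max_{K\le k\le n}e_k/\rho_k<\infty,\qquad D=1+3\sqrt\epsilon\,\Lambda .
\]
All indices below lie in $[K,n]$. Since $\delta_k\le3\sqrt\epsilon$ and $\gamma_k\le\epsilon$,
\begin{align}
\delta_k(1+e_k)\le D\rho_k,\qquad \gamma_ke_k\le D\rho_k .\label{gain}
\end{align}
Also $\rho_K\le4R$. Hence Lemma~\ref{lem:compare}, applied with the power sum $CD\rho_k$ and an initial value at most $CDR$, returns a bound of the form $CD\rho_k$.

Define $P_K=Q_K=0$ and
\[
P_{k+1}=(1-\mu_s\alpha_k)P_k-\alpha_k[M_k]_1,\qquad Q_{k+1}=(1-\mu_s\beta_k)Q_k-\beta_k[M_k]_2 .
\]
By \eqref{mart} and \eqref{gain}, $\sqrt{\alpha_k}\|M_k\|_{L^4}\le CD\rho_k$. So Lemma~\ref{lem:compare}(b) bounds $P_k$ and $Q_k$ in $L^4$ by $CD\rho_k$. Lemma~\ref{lem:compare}(c) gives the same bound for $\hat\Zbf_k$. Since $\alpha_k\le\delta_k$, \eqref{rem} gives it for $z'_k-\bar z_k$ and $r_k$. Thus $\tilde z_k=z'_k-(P_k,Q_k)$ satisfies
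\begin{align}
\|\Zbf_k-\tilde z_k\|_{L^4}\le CD\rho_k .\label{close}
\end{align}
The martingale terms cancel in the recursion for $\tilde z_k$:
\[
\tilde x_{k+1}=\tilde x_k-\alpha_k\big(f(\tilde z_k)+[\tilde\omega_k]_1\big),\qquad
\tilde y_{k+1}=\tilde y_k-\beta_k\big(g(\tilde z_k)+[\tilde\omega_k]_2\big),
\]
where $\tilde\omega_k=\bar F_k-F(\tilde z_k)+r_k-\mu_s(P_k,Q_k)$. By \eqref{close}, $\|\tilde\omega_k\|_{L^4}\le CD\rho_k$. Using $g(0)=0$ and \eqref{gain}, we get
\[
\|\tilde y_{k+1}-\tilde y_k\|_{L^4}\le C\beta_k(e_k+D\rho_k)\le C\alpha_kD\rho_k .
\]
Let $p_k$ and $q_k$ be the $L^4$ norms of $|\tilde x_k-H(\tilde y_k)|_f$ and $|\tilde y_k|_s$. Then $p_K+q_K\le CDR$. Assumption~\ref{a:stable} and the Lipschitz continuity of $H$ and $g$ give
\[
p_{k+1}\le(1-\mu_f\alpha_k)p_k+C\alpha_kD\rho_k,\qquad q_{k+1}\le(1-\mu_s\beta_k)q_k+C\beta_k(p_k+D\rho_k).
\]
Applying Lemma~\ref{lem:compare}(a) first to $p_k$ and then to $q_k$ yields $p_k+q_k\le CD\rho_k$.

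By \eqref{close} and $H(0)=0$, it follows that $e_k\le CD\rho_k$. In other words, $\Lambda\le C(1+3\sqrt\epsilon\,\Lambda)$. For small enough $\epsilon$ this gives $\Lambda\le2C$. As $n$ was arbitrary, \eqref{joint} follows. In particular $1+e_k\le C(1+R\iota_k)$, and Lemma~\ref{lem:compare}(c) gives \eqref{consensus}.
\end{proof}

We now compare the slow iterates with a linear recursion that involves neither graph:
\begin{align*}
y^\circ_K=0,\qquad y^\circ_{k+1}=(\Ibf-\beta_k\Delta)y^\circ_k-\beta_k\Tbf M^\circ_k .
\end{align*}
Let $s_k=\sqrt{\beta_k/N}$. By \eqref{contract}, \eqref{mart}, Lemma~\ref{lem:compare}(b) and $\lambda>1/2$, we have $\|y^\circ_k\|_{L^2}\le Cs_k$.

\begin{lemma}\label{lem:fine}
If $\epsilon\le c$, then $\|\Ybf_k-y^\circ_k\|_{L^2}\le C\big((\sqrt{\gamma_k}+\delta_k)s_k+E_k\big)$ for all $k\ge K$.
\end{lemma}

\begin{proof}
We have $\sum_iF^i(0)=0$ and $\frac1N\sum_i\Abf^iz^i_k=\Abf\bar z_k+\frac1N\sum_i(\Abf^i-\Abf)\hat z^i_k$. So Assumption~\ref{a:smooth} gives
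\[
\|\bar F_k-\Abf\bar z_k\|\le h\|\hat\Xbf_k\|_N+2L\|\hat\Ybf_k\|_N+\kappa\|\Zbf_k\|_N^2 .
\]
The last term has $L^2$ norm $\kappa e_k^2$. By Lemma~\ref{lem:coarse} and \eqref{rem}, we may therefore substitute in \eqref{prime}
\[
\bar F_k+r_k=\Abf z'_k+\omega_k,\qquad \|\omega_k\|_{L^2}\le CE_k .
\]
Note that $\|z'_K\|_{L^2}+s_K+\delta_K+E_K\le CR^2$ and $R^2\iota_k\le E_k$. These bounds absorb the initial terms of Lemma~\ref{lem:compare} below. Fix $n>K$ and let
\[
\Lambda=\max_{K\le k\le n}\|y'_k\|_{L^2}/(s_k+E_k).
\]

The fast recursion reads $x'_{k+1}=(\Ibf-\alpha_k\Abf_{11})x'_k-\alpha_k(\Abf_{12}y'_k+[M_k+\omega_k]_1)$. By \eqref{mart} and \eqref{joint}, $\sqrt{\alpha_k}\|M_k\|_{L^2}\le C(\sqrt{\alpha_k/N}+E_k)$. Lemma~\ref{lem:compare}(b) thus gives $\|x'_k\|_{L^2}\le C(1+\Lambda)(\sqrt{\alpha_k/N}+E_k)$ on $[K,n]$. Consequently, for $K\le k\le t\le n$,
\begin{align}
\gamma_k\|x'_t\|_{L^2}\le C(1+\Lambda)\phi_k,\qquad \phi_k:=\sqrt{\gamma_k}\,s_k+\sqrt\epsilon\,E_k .\label{fast}
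\end{align}
The power sum $\phi$ satisfies $\phi_k\le\sqrt\epsilon\,(s_k+E_k)$ and $\phi_K\iota_k\le C\phi_k$.

Let $\zeta_k=y'_k-\gamma_k\Gbf x'_k-y^\circ_k$. Since $\gamma_k\alpha_k=\beta_k$ and $\Tbf\Abf z'_k=\Delta y'_k$,
\begin{align*}
\zeta_{k+1}={}&(\Ibf-\beta_k\Delta)\zeta_k-\beta_k\Tbf(M_k-M^\circ_k)-\beta_k\Tbf\omega_k\\
&-\beta_k\gamma_k\Delta\Gbf x'_k+(\gamma_k-\gamma_{k+1})\Gbf x'_{k+1}.
\end{align*}
Here $0\le\gamma_k-\gamma_{k+1}\le\gamma_k\beta_k/\beta_1$, and
\[
\sqrt{\beta_k}\,\|M_k-M^\circ_k\|_{L^2}\le Cs_ke_k\le C(s_k\delta_k+E_k).
\]
Apply Lemma~\ref{lem:compare}(b) to $\zeta_k$, bounding the last two terms of its recursion by \eqref{fast}. Using \eqref{fast} once more for $\gamma_k\Gbf x'_k$, we obtain
\begin{align}
\|y'_k-y^\circ_k\|_{L^2}\le C\big(s_k\delta_k+E_k+(1+\Lambda)\phi_k\big),\qquad K\le k\le n.\label{coupling}
\end{align}
Since $\|y^\circ_k\|_{L^2}\le Cs_k$, this implies $\Lambda\le C+C\sqrt\epsilon\,(1+\Lambda)$. So $\Lambda\le C$ for small enough $\epsilon$, uniformly in $n$. Finally, $\|\Ybf_k-y'_k\|_{L^2}\le CE_k$ by \eqref{consensus} and \eqref{rem}. Adding this to \eqref{coupling} proves the lemma.
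\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:coarse} gives \eqref{joint}. Lemma~\ref{lem:fine} and $\|y^\circ_k\|_{L^2}\le Cs_k$ give \eqref{slow}.

Now assume \eqref{cov}. By \eqref{contract}, $\|e^{-t\Delta}\|\le Ce^{-\mu_st}$. Since $\mu_s\beta_1>1/2$, equation \eqref{lyap} has a unique solution, and $\|\Sigma\|\le C$. Put $\Sbf_k=N\Cov(y^\circ_k)-\Sigma/k$. Independence of the nodes gives $N\Cov(M^\circ_k)=\Gamma+\Ocal(1/k)$. By \eqref{lyap},
\[
(\Ibf-\beta_k\Delta)\frac\Sigma k(\Ibf-\beta_k\Delta)^T+\beta_k^2\Tbf\Gamma\Tbf^T=\frac\Sigma k-\frac\Sigma{k^2}+\Ocal(k^{-3})=\frac{\Sigma}{k+1}+\Ocal(k^{-3}).
\]
Hence $\Sbf_{k+1}=(\Ibf-\beta_k\Delta)\Sbf_k(\Ibf-\beta_k\Delta)^T+\Ocal(k^{-3})$. Unrolling gives $\|\Sbf_k\|\le C\nu_k^2$, where $\nu_K=1$ and $\nu_{k+1}^2=(1-\mu_s\beta_k)^2\nu_k^2+\mu_s\beta_kk^{-2}$. By Lemma~\ref{lem:compare}(a), $\nu_k\le C(1/k+\iota_k)\le CE_k$. Since $y^\circ_k$ is centered,
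\[
\Big|\,\|y^\circ_k\|_{L^2}-\sqrt{\tr\Sigma/(Nk)}\,\Big|\le\sqrt{|\tr\Sbf_k|/N}\le CE_k .
\]
Together with Lemma~\ref{lem:fine}, this proves \eqref{exact}.
\end{proof}

For the lower bound we run six scalar problems side by side. Three of them adapt known mechanisms: the bias from curvature \cite{SA} in problem 2, the bias from Markovian noise \cite{AG} in problem 3, and forcing along a slowly mixing eigenvector \cite{POP} in problem 4.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ubf,\vbf$ be the eigenvectors given by the regularity of $\Wbf,\Vbf$. Both are orthogonal to $\mathbf 1$. Let $\varepsilon^i_k$ be independent uniform signs and $\Fcal^i_k=\sigma(\varepsilon^i_t:t\le k)$. Let $\varphi$ be the convex function equal to $x^2$ for $|x|\le1$ and to $2|x|-1$ otherwise. The six coordinates are
\[
\begin{array}{c|c|c|c}
 & f^i_k(x,y) & g^i_k(x,y) & \text{term obtained}\\ \hline
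1 & x-\varepsilon^i_{k+1} & y-\varepsilon^i_{k+1} & \sqrt{\beta_k/N}\\
2 & x-\varepsilon^i_{k+1} & y-\kappa\varphi(x) & \kappa\alpha_k/N\\
3 & x-\varepsilon^i_{k+1} & y-m\varepsilon^i_kx & m\alpha_k\\
4 & x-\ubf_i & y-\vbf_i & \beta_k\tv\\
5 & x-\ubf_i & y-h\ubf_ix & h\alpha_k\tw\\
6 & x-\ubf_i & y-\kappa\varphi(x) & \kappa\alpha_k^2\tw^2
\end{array}
\]
The mean maps satisfy $f(x,y)=x$ and $g(0,y)=y$. So the assumptions hold with $H=0$, $z^*=0$, $m_0=m$ and $m_j=0$ for $j\ge1$. Since $\epsilon\le1$, for $k\ge K$ we have
\[
\frac1{2k}\le\beta_k\le\alpha_k\le\frac1{\tw}\le\frac12,\qquad \beta_k\le\frac1{\tv}\le\frac12 .
\]

We use the following fact repeatedly. Let $k\ge2$, and let $\rho$ be nonnegative and nonincreasing. Suppose that $\nu_t\ge0$, $1/(2t)\le\ell_t\le1$ and $\nu_{t+1}\ge(1-\ell_t)\nu_t+\ell_t\rho_t$ for $k/2\le t<k$. These $\ell_t$ sum to at least $1/6$, so $\nu_k\ge(1-e^{-1/6})\rho_k$.

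\emph{Problems 1--3.} Here $|\bar x_k|\le1$ and $\Eset\bar x_{k+1}^2\ge(1-2\alpha_k)\Eset\bar x_k^2+\alpha_k^2/N$. Hence $\Eset\bar x_k^2\ge c\alpha_k/N$ for $k\ge2K$. In problem 1 the same argument gives $\Eset\bar y_k^2\ge c\beta_k/N$. In problem 2, Jensen's inequality gives $\frac1N\sum_i\varphi(x^i_k)\ge\bar x_k^2$. In problem 3, $\Eset[\varepsilon^i_kx^i_k]$ is zero for $k=K$ and equals $\alpha_{k-1}$ afterwards. So in these two problems $\Eset\bar y_k\ge0$, and
\[
\Eset\bar y_{k+1}\ge(1-\beta_k)\Eset\bar y_k+\beta_k\rho_k\qquad(k\ge2K),
\]
with $\rho_k=c\kappa\alpha_k/N$ and $\rho_k=m\alpha_k$ respectively. This gives their terms for $k\ge4K$.

\emph{Problems 4--6.} Here $\Xbf_k=p_k\ubf$, where $0\le p_k\le1$ and
\[
p_{k+1}=(1-1/\tw-\alpha_k)p_k+\alpha_k\ge(1-2/\tw)p_k+\alpha_k .
\]
Hence $p_k\ge c\alpha_k\tw$ for $k\ge2K$. In problem 4 the same argument gives $\Ybf_k=q_k\vbf$ with $q_k\ge c\beta_k\tv$. In problems 5 and 6, $\bar y_{k+1}-(1-\beta_k)\bar y_k$ equals $\beta_kh\|\ubf\|_N^2p_k$ and $\beta_k\kappa\|\ubf\|_N^2p_k^2$ respectively. This gives their terms for $k\ge4K$.

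The error of the whole system is at least the error of each coordinate, so both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
In the model \eqref{common}, the average $\bar z_k$ does not depend on the graphs. We may therefore bound it by applying Theorem~\ref{thm:upper} to the run with $\Wbf=\Vbf=\Jbf$. For that run both mixing times equal $1$, $h=\kappa=m=0$, and we can take $K,R\le C$. So for $k\ge K$,
\begin{align}
\|\bar y_k\|_{L^2}\le C\big((Nk)^{-1/2}+k^{-1}+k^{-\lambda}\big),\qquad
\|\bar x_k\|_{L^2}\le C\big(\sqrt{\alpha_k/N}+\alpha_k+k^{-\lambda}\big).\label{avg}
\end{align}

It remains to bound $\hat\Zbf_k$, which we do on each sample path. We may assume $w_0<1$ and write $\Wbf=w_0\Ibf+(1-w_0)\Wbf'$ with $\Wbf'$ doubly stochastic. Then
\[
\hat x^i_{k+1}=w_0\Big(\Ibf-\frac{\alpha_k}{w_0}\Abf_{11}\Big)\hat x^i_k+(1-w_0)(\Wbf'\hat\Xbf_k)^i-\alpha_k\big(\Abf_{12}\hat y^i_k+\Ocal(1)\big).
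\]
Enlarge $K$ so that $\alpha_K\le w_0\eta_0$. By convexity, $\Wbf'$ does not increase the norm $(\frac1N\sum_i|\hat x^i_k|_f^2)^{1/2}$. Let $p_k$ be a small enough constant multiple of this norm, and let $q_k=\|\hat\Ybf_k\|_N$. By \eqref{contract}, there is a constant $C_1$ such that for $k\ge K$,
\begin{align}
\begin{aligned}
p_{k+1}&\le(1-\mu_f\alpha_k)p_k+\tfrac12\mu_f\alpha_k(1+q_k),\\
q_{k+1}&\le(1-1/\tv)q_k+C_1\beta_k(1+p_k+q_k).
\end{aligned}\label{pq}
\end{align}

As in \cite{DR}, we first weight the fast error by $\gamma_k$. By \eqref{pq}, $S_k=1+q_k+(C_1/\mu_f)\gamma_kp_k$ satisfies $S_{k+1}\le(1+2C_1\beta_k)S_k$. Hence $p_k+q_k\le Ck^C$. With \eqref{avg}, this proves the first claim.

Next let $T_k=\max\{1,p_k,q_k\}$ and $\ell_k=\frac12\min\{\mu_f\alpha_k,1/\tv\}$. Once $k\ge K$ and $C_1\beta_k\le1/(4\tv)$, \eqref{pq} gives $T_{k+1}-1\le(1-\ell_k)(T_k-1)$. Iterating from $\lceil k/2\rceil$ to $k$, we get
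\[
T_k\le1+Ck^Ce^{-k\ell_k/3}\qquad(k\ge C\tv).
\]
Since $a<1$, the right side is at most $C$ for $k\ge C\tv\ln(2\tv)$.

Double this threshold. Then for $k/2\le t<k$,
\[
q_{t+1}\le(1-1/\tv)q_t+C\beta_k,\qquad \|\hat\Xbf_{t+1}\|_N\le(1-1/\tw)\|\hat\Xbf_t\|_N+C\alpha_k .
\]
The first recursion gives $q_k\le Ce^{-k/(3\tv)}+C\beta_k\tv\le C\tv/k$. The second, together with $T_k\le C$, gives $\|\hat\Xbf_k\|_N\le C\min\{1,\alpha_k\tw\}$. Combining these bounds with \eqref{avg} completes the proof.
\end{proof}

\begin{remark}\label{rem:turing}
The waiting time in Theorem~\ref{thm:common} cannot be $o(\tv\ln\tv)$. Take $N=2$, $d=1$, no noise, $\Zbf_1=0$, $\alpha_1\le1/10$, $\beta_1>1$, $\vbf=(1,-1)$, $b^i=(0,\vbf_i)$, and
\[
\Abf=\begin{bmatrix}1&-1\\1&-1/2\end{bmatrix},\qquad \Wbf=\Jbf,\qquad \Vbf=\sigma\Ibf+(1-\sigma)\Jbf,\qquad \tfrac12\le\sigma<1 .
\]
Here $\Abf_{11}=1$ and $\Delta=1/2$, so the theorem applies. We have $\Xbf_k=p_k\vbf$ and $\Ybf_k=q_k\vbf$, where
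\[
p_{k+1}=\alpha_k(q_k-p_k),\qquad q_{k+1}=\sigma q_k+\beta_k(q_k/2-p_k+1).
\]
By induction, $|p_k|\le q_k/4$ and $q_{k+1}\ge(\sigma+\beta_k/4)q_k+\beta_k$. Thus $q_k\ge c\,k^{\beta_1/4}e^{-2k/\tv}$ for $k\ge2$. At $k=\lceil\beta_1\tv\ln(\tv)/16\rceil$ and for large $\tv$, the error is at least $c\,\tv^{\beta_1/8}$, which is unbounded as $\tv\to\infty$. Fast averaging of $x$ removes the local feedback that stabilizes $y$. This is a transient form of Turing's diffusion-driven instability \cite{Turing}.
\end{remark}

\section{Concluding Remarks}
We have determined, up to constants, how the error of distributed two-time-scale {\sf SA} depends on the number of iterations, the number of agents and the two mixing times. The upper bound covers heterogeneous nonlinear maps and Markovian noise without projection. The lower bounds concern the recursion \eqref{alg}, and they do not exclude better algorithms. We have not optimized the dependence of the constants on the dimension, the stability margins or $L$. It would be useful to know whether a tracking correction can remove the term $h\alpha_k\tw$, and how much of the speedup survives when the agents observe correlated trajectories.

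\begin{thebibliography}{99}\small
\bibitem{AG} S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285.
\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BFH} P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed stochastic approximation algorithm. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{Borkar} V. S. Borkar. Stochastic approximation with two time scales. \emph{Systems Control Lett.}, 29, 1997.
\bibitem{Burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1, 1973.
\bibitem{Chandak} S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.
\bibitem{CZC} Z. Chen, Y. Zhou, and R. Chen. Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.
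\bibitem{DR} T. T. Doan and J. Romberg. Finite-time performance of distributed two-time-scale stochastic approximation. \emph{L4DC}, PMLR 120:26--36, 2020.
\bibitem{Gordin} M. I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188, 1969.
\bibitem{Han} Y. Han, X. Li, and Z. Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893.
\bibitem{Haque} S. U. Haque, S. Khodadadian, and S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
\bibitem{Kaledin} M. Kaledin, E. Moulines, A. Naumov, V. Tadic, and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}, 2020.
\bibitem{Koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
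\bibitem{KT} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{Kong} B. Kong, S. Zhu, S. Lu, X. Huang, and K. Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. arXiv:2402.03167.
\bibitem{MP} A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem{POP} S. Pu, A. Olshevsky, and I. C. Paschalidis. A sharp estimate on the transient time of distributed stochastic gradient descent. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{SA} D. Sarkar and V. Aggarwal. Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488.
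\bibitem{Sutton} R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
\bibitem{Turing} A. M. Turing. The chemical basis of morphogenesis. \emph{Phil. Trans. R. Soc. B}, 237, 1952.
\bibitem{Wai} H.-T. Wai. On the convergence of consensus algorithms with Markovian noise and gradient bias. arXiv:2008.07841.
\bibitem{YZW} S. Yang, X. Zhang, and M. Wang. Decentralized gossip-based stochastic bilevel optimization over communication networks. arXiv:2206.10870.
\bibitem{ZDR} S. Zeng, T. T. Doan, and J. Romberg. Finite-time convergence rates of decentralized stochastic approximation with applications in multi-agent and multi-task learning. arXiv:2010.15088.
\bibitem{ZMH} F. Zhu, A. Mitra, and R. W. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645.
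\end{thebibliography}

\end{document}
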